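# Exponential bounds for Monte Carlo tests of monotonicity and pseudomonotonicity in variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for extragradient methods usually assume that the operator is monotone or pseudomonotone, and this assumption is sometimes checked by random sampling. We study how many evaluations such a check needs. The operator is 1-Lipschitz on a convex body in $\mathbb R^d$ lying between the balls of radii $1$ and $R$. A test must accept operators in the class. It must reject only those that are not within $\varepsilon$ of a member of the class on a $(1-\varepsilon)$-fraction of the body. For monotonicity we give a non-adaptive test with at most $2^{d/2}(10dR/\varepsilon)^{25}$ evaluations. Conversely, for large $d$ and $\varepsilon\le d^{-C}$, every adaptive randomized test of monotonicity, pseudomonotonicity or quasimonotonicity needs $2^{cd}$ evaluations, where $c,C>0$ are absolute constants. Hence testing monotonicity has complexity $2^{\Theta(d)}$ when $\varepsilon\le d^{-C}$ and $R/\varepsilon\le 2^d$. For the other two classes, the lower bound is optimal up to a factor $O(\log d)$ in the exponent when $R/\varepsilon$ is polynomial in $d$.

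## 1 Introduction

Let $D\subset\mathbb R^d$ be a convex body and let $S:D\to\mathbb R^d$ be an operator. The variational inequality problem is

$$\text{find } u^*\in D \text{ such that } \langle S(u^*),y-u^*\rangle\ge0\quad\text{for all } y\in D. \tag{VIP}$$

The extragradient method of Korpelevich [14] solves (VIP) when $S$ is Lipschitz and monotone. Many later methods, including the inertial method of Noinakorn, Wairojjana, Pakkaranang and Pholasa [16], need only pseudomonotonicity.

To apply these results, one has to know that $S$ belongs to the class. In [16, Example 4.2] this is justified by a Monte Carlo check, usually credited to Hu and Wang [12], which tries the defining inequality on random pairs of points. Similarly, learned operators are made monotone in practice by penalizing a Jacobian at sampled points [17]. Such checks can mislead: the operator of [16, Example 4.2] is not even quasimonotone (see Example 4.1 below).

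An exact answer cannot be expected. A violation can be hidden in a tiny ball, and the exact question is NP-hard already for gradients of quartic polynomials [1]. One can still hope that an operator which passes a test is close to the class on most of $D$. This is the viewpoint of property testing. Exhaustive search achieves it with $(5R/\varepsilon)^d$ evaluations.

For real-valued functions on grids, order-monotonicity and the Lipschitz property have tests of polynomial cost [3,13]. The closest geometric results concern convexity of sets. Rademacher and Vempala [18] and Blais and Bommireddi [4] proved exponential lower bounds for two particular tests. Chen, De, Nadimpalli, Servedio and Waingarten [5] proved polynomial lower bounds for one-sided and for non-adaptive tests, and the bound $2^{\Omega(d^{1/4})}$ for non-adaptive tolerant tests. We know of no published counterpart for monotone operators. This leads to the following question:

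*"How many evaluations does a reliable Monte Carlo check of monotonicity or pseudomonotonicity require?"*

We give two results, both for 1-Lipschitz operators on bodies lying between the balls of radii $1$ and $R$.

First, suppose that the negative part of the symmetrized Jacobian has mean at most $2^{-d/2}(\varepsilon/10dR)^{19}$. Then $S$ is $\varepsilon$-close to a monotone operator (Theorem 3.3). This gives a test in which the exponent of $1/\varepsilon$ does not depend on the dimension. The base $\sqrt2$ in this criterion cannot be lowered (Example 4.2).

Second, exponential cost is unavoidable at inverse polynomial accuracy (Theorem 3.8). For large $d$, no test with $2^{cd}$ queries can distinguish strongly monotone operators from operators for which 99% of $D$ splits into pairs violating quasimonotonicity. This holds for adaptive tests with two-sided error, even if each query reveals the germ of the operator.

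The upper bound adapts McCann's displacement interpolation [15], see also [7], to the transport cost $\langle S(x)-S(y),x-y\rangle$. For the lower bound we build a monotone operator that is degenerate along a family of flat leaves; compare the leaves of 1-Lipschitz maps in [6]. The volume on a typical leaf concentrates near the words of a code of Gallager type [11], and this lets us embed Simon's problem [20]. The passage from monotonicity to quasimonotonicity is a quantitative form of an observation in [2].

Section 2 contains definitions and preliminary lemmas. Section 3 presents the test and proves both bounds. Section 4 gives two examples.

## 2 Background

We write $|E|$ for Lebesgue measure and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. Put

$$b_S(x,y)=\langle S(x)-S(y),x-y\rangle .$$

The operator $S$ is *monotone* on a set if $b_S\ge0$ there. It is *$\mu$-strongly monotone*, where $\mu>0$, if $b_S(x,y)\ge\mu\|x-y\|^2$. It is *pseudomonotone* if $\langle S(x),y-x\rangle\ge0$ implies $\langle S(y),y-x\rangle\ge0$. It is *quasimonotone* if $\langle S(x),y-x\rangle>0$ implies the same conclusion.

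At a point of differentiability, let

$$\lambda_S(x)=\max_{\|h\|\le1}\,\bigl(-\langle DS(x)h,h\rangle\bigr).$$

This is the negative part of the least eigenvalue of the symmetrized Jacobian. It is a convex, 1-Lipschitz function of the matrix $DS(x)$.

We call $S$ *$\varepsilon$-close* to a class $\mathcal C$ of operators on $D$ if some $T\in\mathcal C$ satisfies $\|S-T\|\le\varepsilon$ on a set of measure at least $(1-\varepsilon)|D|$.

A *test* is a randomized procedure that evaluates $S$ at adaptively chosen points and then accepts or rejects. Let $\operatorname{comp}(\mathcal C,\varepsilon)$ be the least worst-case number of evaluations of a test such that, for every 1-Lipschitz $S$:

- if $S\in\mathcal C$, it accepts with probability at least $2/3$;
- if $S$ is not $\varepsilon$-close to $\mathcal C$, it rejects with probability at least $2/3$.

A *pairing* of a measurable set $E$ is a volume-preserving map $\sigma:E\to E$ with $\sigma\circ\sigma=\mathrm{id}$.

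**Lemma 2.1** [8] *A bounded monotone map on a non-empty subset of $\mathbb R^d$ extends to a monotone map on $\mathbb R^d$.*

This is the Debrunner–Flor theorem combined with Zorn's lemma.

**Lemma 2.2** [19, Chap. 1] *Let $X,Y$ be compact metric spaces with finite Borel measures of equal mass, and let $g$ be continuous on $X\times Y$. There are a coupling $\pi$ and continuous functions $\varphi,\psi$ such that $\varphi(x)+\psi(y)\ge g(x,y)$ everywhere, with equality $\pi$-almost everywhere.*

**Lemma 2.3** [21, Theorem 14.25] *Let $f$ be locally semiconvex on $\mathbb R^d$. At almost every $x$ it has a second-order Taylor expansion with a symmetric Hessian $H$, and*

$$\sup_{g\in\partial f(x+h)}\|g-\nabla f(x)-Hh\|=o(\|h\|).$$

**Lemma 2.4** [9, 3.1.8 and 3.2.5] *Let $E\subset\mathbb R^d$ be Borel. Suppose that $f:E\to\mathbb R^d$ has a first-order expansion along $E$, with matrix $Df(x)$, at every $x\in E$. Then, for every Borel function $g\ge0$,*

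$$\int_E g(f(x))\,|\det Df(x)|\,dx=\int g(y)\,\#f^{-1}(y)\,dy.$$

The last lemma controls the effect of a cutoff on a strongly monotone operator.

**Lemma 2.5** *Let $\|g\|,\|g'\|\le\Lambda$ and $\langle g-g',\Delta\rangle\ge\mu\|\Delta\|^2$, where $\mu>0$. Then, for all numbers $\omega,\omega'\ge0$,*

$$\langle\omega^2g-\omega'^2g',\Delta\rangle\ge-\frac{\Lambda^2}{\mu}(\omega-\omega')^2 .$$

*Proof* By symmetry assume $\omega\ge\omega'$. The left side equals

$$\omega^2\langle g-g',\Delta\rangle+(\omega^2-\omega'^2)\langle g',\Delta\rangle\ \ge\ \mu(\omega\|\Delta\|)^2-2\Lambda(\omega-\omega')\,\omega\|\Delta\| .$$

Now minimize over $\omega\|\Delta\|$. ∎

## 3 Main results

The following conditions are used throughout:

**(A1)** $D$ is a convex body with $\mathbb B_1\subset D\subset\mathbb B_R$.

**(A2)** $S:D\to\mathbb R^d$ is 1-Lipschitz.

### 3.1 A test for monotonicity

The test uses the spherical derivative estimator of [10].

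---

**Algorithm 1** (Monte Carlo Jacobian test)

**Step 0:** Given $\varepsilon\in(0,1)$, set

$$\kappa=\frac{\varepsilon}{10dR},\qquad n_1=\lceil 2\cdot2^{d/2}\kappa^{-18}\rceil,\qquad n_2=\lceil 2d^4\kappa^{-2}\ln(20d^2n_1)\rceil .$$

Fix a smooth even probability density $\eta_0$ supported in $\mathbb B_{\kappa/2}$.

**Step 1:** Draw $n_1$ independent uniform points of $(1-\kappa)D$.

**Step 2:** For each such point $x$, let $J(x)$ be the average of $n_2$ independent copies of

$$\frac{2d}{\kappa}\Bigl(S\bigl(x+\xi+\tfrac\kappa2\theta\bigr)-S(x+\xi)\Bigr)\theta^{T},$$

where $\xi$ has density $\eta_0$ and $\theta$ is an independent uniform unit vector.

**Step 3:** Reject if some $\frac12(J(x)+J(x)^T)$ has an eigenvalue below $-\kappa$. Otherwise accept.

---

The analysis rests on a lemma that merges two sets on which an operator is already monotone.

**Lemma 3.1** *Let $G:\mathbb R^d\to\mathbb R^d$ be smooth, let $K$ be compact and convex, and let $X,Y\subset K$ be compact. Suppose that $G$ is strongly monotone on $X$ and on $Y$, and that $DG+DG^T$ is positive definite on $X\cup Y$. Then there are continuous functions $\varphi\ge0$ on $X$ and $\psi\ge0$ on $Y$ such that*

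$$b_G(x,y)\ge-\varphi(x)-\psi(y)\qquad(x\in X,\ y\in Y)$$

*and*

$$\int_X\varphi+\int_Y\psi\le2^{d/2}(\operatorname{diam}K)^2\int_K\lambda_G .$$

*Proof* We may assume that $X$ and $Y$ are non-empty. Write $b=b_G$.

*Step 1: a transport problem.* Give $X$ and $Y$ Lebesgue measure. Add to each an isolated point $*$, of mass $|Y|+1$ and $|X|+1$ respectively. Apply Lemma 2.2 with $g=-b$ on $X\times Y$ and $g=0$ on pairs containing $*$.

Every coupling gives mass at least $1$ to $(*,*)$, so we can normalize $\varphi(*)=\psi(*)=0$. Then $\varphi,\psi\ge0$. Let $\pi$ be the restriction of the coupling to $X\times Y$. Its marginals have densities at most $1$, and

$$\int_X\varphi+\int_Y\psi=-\int b\,d\pi. \tag{1}$$

Moreover, $\pi$ is concentrated on the compact set

$$\Sigma=\{(x,y)\in X\times Y:\ \varphi(x)+\psi(y)=-b(x,y)\}.$$

*Step 2: the transport map.* The function

$$f(x)=\max_{y\in Y}\bigl(-b(x,y)-\psi(y)\bigr)$$

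is locally semiconvex on $\mathbb R^d$. If $(x,y)\in\Sigma$, then $f+b(\cdot,y)$ attains its minimum at $x$, and $-\nabla_xb(x,y)\in\partial f(x)$. We have

$$\nabla_xb(x,y)=G(x)-G(y)+DG(x)^T(x-y).$$

Hence, for some $\mu>0$ and all $x\in X$ and $y,y'\in Y$,

$$\langle\nabla_xb(x,y)-\nabla_xb(x,y'),\,y'-y\rangle\ge\mu\|y'-y\|^2. \tag{2}$$

Let $X_0$ be a Borel set of full measure in the projection of $\Sigma$ to $X$, on which the conclusions of Lemma 2.3 hold for $f$. By (2), each $x\in X_0$ has exactly one partner $y=T(x)$ in $\Sigma$.

Let $(x',y')\in\Sigma$ with $x'\to x$. Lemma 2.3 gives

$$\nabla_xb(x',y')-\nabla_xb(x,y)=-H(x'-x)+o(\|x'-x\|).$$

Together with (2), this shows that $y'-y=O(\|x'-x\|)$. Expanding the left side, we find that $T$ has a first-order expansion at $x$ with

$$DT(x)=N^{-1}B,\qquad N=DG(y)+DG(x)^T,\qquad B=H+D^2_{xx}b(x,y).$$

Here $N+N^T$ is positive definite. The matrix $B$ is symmetric and positive semidefinite, because $x$ minimizes $f+b(\cdot,y)$.

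If $DT(x)h=\zeta h$ with $0\ne h\in\mathbb C^d$, then $h^*Bh=\zeta\,h^*Nh$. Therefore $\operatorname{Re}\zeta\ge0$. For $0<s<1$ it follows that

$$|1-s+s\zeta|^2\ge(1-s)^2+s^2|\zeta|^2\ge\tfrac12(1-s+s|\zeta|)^2\ge\tfrac12|\zeta|^{2s}.$$

Thus $T_s=(1-s)\,\mathrm{id}+sT$ satisfies

$$|\det DT_s|\ge2^{-d/2}|\det DT|^s. \tag{3}$$

*Step 3: $T_s$ is injective.* Let $x,x'\in X_0$, with $y=T(x)$ and $y'=T(x')$. By the definition of $\Sigma$,

$$\begin{aligned}0&\le b(x,y')+b(x',y)-b(x,y)-b(x',y')\\&=\langle G(x)-G(x'),y-y'\rangle+\langle G(y)-G(y'),x-x'\rangle .\end{aligned}$$

If $T_s(x)=T_s(x')$, the right side equals

$$-\frac{1-s}{s}\,b(x,x')-\frac{s}{1-s}\,b(y,y').$$

Strong monotonicity on $X$ and on $Y$ then forces $x=x'$.

*Step 4: the density bound.* Let $\rho\le1$ be the density of the first marginal of $\pi$. For Borel $E\subset X_0$, the bound on the second marginal and Lemma 2.4 give

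$$\int_E\rho\le|T(E)|\le\int_E|\det DT|.$$

Hence $\rho\le|\det DT|$ almost everywhere on $X_0$. By (3),

$$\rho\le\rho^s\le2^{d/2}|\det DT_s|.$$

Since $T_s$ is injective with values in $K$, Lemma 2.4 yields

$$\int\lambda_G\bigl((1-s)x+sy\bigr)\,d\pi(x,y)\le2^{d/2}\int_K\lambda_G .$$

Finally,

$$-b(x,y)\le\|x-y\|^2\int_0^1\lambda_G\bigl((1-s)x+sy\bigr)\,ds .$$

Inserting this in (1) proves the lemma. ∎

**Lemma 3.2** *Let $R\ge1$ and $0<\kappa\le1/(10dR)$, and let $K\subset\mathbb B_R$ be a convex body. Suppose that $G:\mathbb R^d\to\mathbb R^d$ is smooth, that $\lambda_G$ is $\kappa^{-2}$-Lipschitz, and that*

$$\int_K\lambda_G\le2^{-d/2}\kappa^{18}|K|.$$

*Then $G+4\kappa\,\mathrm{id}$ is monotone on a compact subset of $K$ of measure at least $(1-4d\kappa)|K|$.*

*Proof* Take a cubic grid of mesh $\kappa^4$. By averaging over translates, choose it so that the points of $K$ within distance $\kappa^5$ of its hyperplanes have measure at most $2d\kappa|K|$.

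Let $E_0$ consist of the points of $K$ that are at distance at least $\kappa^5$ from these hyperplanes and satisfy $\lambda_G\le\kappa$. Markov's inequality gives $|K\setminus E_0|\le3d\kappa|K|$. On each grid cube that meets $E_0$, we have $\lambda_G\le\kappa+\sqrt d\,\kappa^2\le2\kappa$. Hence $G+3\kappa\,\mathrm{id}$ is strongly monotone on that cube.

Enclose $K$ in a cube with $2^j\le\kappa^{-5}$ grid cubes along each side. Assemble this cube by merging adjacent boxes in pairs, one coordinate direction at a time. This takes $dj\le\kappa^{-2}$ rounds.

Put $G_i=G+(3\kappa+i\kappa^3)\,\mathrm{id}$. We construct compact sets $E_0\supset E_1\supset\cdots$ such that $G_i$ is strongly monotone on the part of $E_i$ in each box present after round $i$.

Suppose that $E_i$ is given, and consider two boxes to be merged. Apply Lemma 3.1 to $G_i$, to the parts of $E_i$ in the two boxes, and to the intersection of $K$ with their union. Delete the points where $\varphi$ or $\psi$ exceeds $\kappa^{13}$. Remaining points $x,y$ in the two different boxes satisfy $\|x-y\|\ge2\kappa^5$, so

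$$b_{G_{i+1}}(x,y)\ge-2\kappa^{13}+\kappa^3\|x-y\|^2\ge\tfrac12\kappa^3\|x-y\|^2 .$$

Doing this for every merger in the round defines $E_{i+1}$. Since $\lambda_{G_i}\le\lambda_G$,

$$|E_i\setminus E_{i+1}|\le\kappa^{-13}\,2^{d/2}(2R)^2\int_K\lambda_G\le\kappa^3|K|.$$

All rounds together delete at most $\kappa|K|$. Also $3\kappa+dj\kappa^3\le4\kappa$. Thus $E_{dj}$ is the required set. ∎

**Theorem 3.3** *Assume (A1) and (A2). Let $\varepsilon\in(0,1)$ and $\kappa=\varepsilon/(10dR)$.*

*(i) If $\int_D\lambda_S\le2^{-d/2}\kappa^{19}|D|$, then $S$ is $\varepsilon$-close to the monotone operators.*

*(ii) Algorithm 1 makes at most $2^{d/2}\kappa^{-25}$ non-adaptive evaluations, all in $D$. With probability at least $3/4$, it accepts if $S$ is monotone and rejects if $S$ is not $\varepsilon$-close to the monotone operators.*

*Proof* Extend $S$ to a 1-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. Let $\eta$ be the convolution of $\eta_0$ with the uniform density on $\mathbb B_{\kappa/2}$. Put $\bar S=S*\eta$ and $K=(1-\kappa)D$. Then $\bar S$ is smooth, and

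$$\|\bar S-S\|\le\kappa,\qquad K+\mathbb B_\kappa\subset D,\qquad|K|\ge(1-d\kappa)|D| .$$

Translating $\eta$ by $h$ changes it in $L^1$ by at most $4d\|h\|/\kappa$. Therefore $\lambda_{\bar S}$ is $\kappa^{-2}$-Lipschitz.

Let $G=\bar S+2\kappa\,\mathrm{id}$, so that $\lambda_G=(\lambda_{\bar S}-2\kappa)_+$. Suppose that

$$\int_K\lambda_G\le2^{-d/2}\kappa^{18}|K| . \tag{4}$$

By Lemmas 3.2 and 2.1, some monotone operator agrees with $\bar S+6\kappa\,\mathrm{id}$ on a set of measure at least $(1-5d\kappa)|D|$. On this set it differs from $S$ by at most $\kappa+6\kappa R\le\varepsilon$. Thus (4) implies that $S$ is $\varepsilon$-close to the monotone operators.

(i) By convexity, $\lambda_G\le\lambda_{\bar S}\le\lambda_S*\eta$. Hence $\int_K\lambda_G\le\int_D\lambda_S$, and (4) holds.

(ii) The number of evaluations is $2n_1n_2\le2^{d/2}\kappa^{-25}$. By the divergence theorem, the random matrix in Step 2 has mean $D\bar S(x)$. Its entries lie in $[-d,d]$. Hoeffding's inequality shows that, with probability at least $9/10$, all entries of all the matrices $J(x)$ are within $\kappa/d$ of their means. In that case $\|J(x)-D\bar S(x)\|\le\kappa$.

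If $S$ is monotone, then $\lambda_{\bar S}=0$ on $K$, and the test accepts.

If $S$ is not $\varepsilon$-close, then (4) fails. Since $\lambda_G\le1$, the set $\{\lambda_{\bar S}>2\kappa\}$ occupies more than a fraction $2^{-d/2}\kappa^{18}$ of $K$. Step 1 misses it with probability at most $e^{-2}$. Hence the test rejects with probability at least $9/10-e^{-2}>3/4$. ∎

### 3.2 The lower bound

Fix $\alpha=10^{-3}$ and $\beta=10^{-6}$. All constants below are absolute, and $k$ is a large integer. "Polynomially bounded" means bounded by a constant power of $k$.

The group $\{\pm1\}^k$ acts on $\mathbb R^k$ by coordinatewise multiplication. We write $\bar e$ for the mean of the coordinates of $e$.

**Lemma 3.4** *There are constants $\delta,c_0>0$ and an odd integer $r\ge3$ such that, for all large $k$, there are at most $k$ monomials $p_a$ of degree $r$ in $k$ variables and a subgroup $\Gamma\subset\{\pm1\}^k$ with the following properties.*

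*(i) If $e\in\{\pm1\}^k$ and $p_a(e)=-1$ for at most $2\delta k$ indices $a$, then $|\bar e|\le\beta$ or $\bar e\ge1-\beta$.*

*(ii) $\#\Gamma\ge2^{c_0k}$, every $p_a$ equals $1$ on $\Gamma$, and $|\bar\gamma|\le\beta$ for all $\gamma\in\Gamma\setminus\{1\}$.*

*Proof* Let $H$ be the binary entropy, and define $\varrho>0$ by $H((1-\beta)/2)=1-4\varrho$. Choose $\beta_1\in(0,\beta)$, then $r$, and then $\delta<1/4$ such that

$$H(\beta_1/2)\le\varrho/2,\qquad\tfrac12\bigl(1+(1-\beta_1)^r\bigr)\le2^{-(1-\varrho)},\qquad H(2\delta)+2\delta\le\varrho .$$

Take $m_0=\lfloor(1-\varrho)k\rfloor$ monomials, choosing all their factors independently and uniformly.

If $\bar e\le1-\beta_1$, each equation $p_a(e)=1$ holds with probability $(1+\bar e^{\,r})/2\le2^{-(1-\varrho)}$. The probability that at most $2\delta k$ of these equations fail is therefore at most

$$2^{H(2\delta)k}\,2^{-(1-\varrho)(m_0-2\delta k)}\le2\cdot2^{-(1-3\varrho)k}.$$

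At most $2\cdot2^{(1-4\varrho)k}$ vectors have $|\bar e|>\beta$. By a union bound, some choice of monomials satisfies (i) with $\beta_1$ in place of $\beta$ in the second alternative.

The group $\Gamma_1=\{e:p_a(e)=1\text{ for all }a\}$ has order at least $2^{\varrho k}$. Its subset $\Gamma_0=\{e\in\Gamma_1:\bar e\ge1-\beta_1\}$ has at most $2^{\varrho k/2}$ elements. A product of two elements of $\Gamma_0$ has mean at least $1-2\beta_1>\beta$, so it lies in $\Gamma_0$. Hence $\Gamma_0$ is a subgroup. Take $\Gamma$ to be a complement of $\Gamma_0$ in the $\mathbb F_2$-vector space $\Gamma_1$. ∎

For an odd integer $N$, let $q_1,\dots,q_m$ list each $p_a$ and each square $t_i^2$ exactly $N$ times. Thus $m\le2Nk$, and every $q_j$ is $\Gamma$-invariant. Let $r_j=\deg q_j$.

Choose $t$ uniformly in $[-1,1]^k$. Then choose $\chi\in\{\pm1\}^m$ with probability

$$\mathbb P(\chi\mid t)=\prod_{j=1}^m\tfrac12\bigl(1+2^{-r_j}\chi_jq_j(t)\bigr). \tag{5}$$

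The next lemma says that, given $\chi$, a rescaling of $t$ usually lies near one of a family of almost orthogonal unit vectors.

**Lemma 3.5** *There are constants $N$ and $C_0$ with the following property. For every $\chi$, one can choose a diagonal matrix $B_\chi$ with diagonal entries in $[k^{-1/2},C_0k^{-1/2}]$ and a $\Gamma$-invariant set $U_\chi\subset\{\pm k^{-1/2}\}^k$ such that distinct $u,u'\in U_\chi$ satisfy $|\langle u,u'\rangle|\le\beta$, and*

$$\mathbb P\bigl(\operatorname{dist}(B_\chi t,U_\chi)\le0.01\bigr)\ge1-\alpha .$$

*Proof* Let $s=\operatorname{sign}t$. Let $\hat q_i$ be four times the average of the $N$ signs $\chi_j$ that belong to $t_i^2$. Let $\rho_i$ be the point of $[\rho,1]$ nearest to $\sqrt{(\hat q_i)_+}$, where $\rho>0$ is a small constant. Put $B_\chi=k^{-1/2}\operatorname{diag}(1/\rho_i)$.

As $N\to\infty$, we have $\rho_i\to\max\{\rho,|t_i|\}$ in probability. The expectation $\mathbb E(t_i/\rho_i-s_i)^2$ does not depend on $i$ or $k$, and its limit is at most $\rho$. Choose $\rho$ small and then $N$ large. By Markov's inequality,

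$$\|B_\chi t-k^{-1/2}s\|\le0.005$$

with probability at least $1-\alpha/2$.

Let $\hat p_a$ be the majority of the $N$ signs that belong to $p_a$. For any $\theta\in(0,1)$, we have $|p_a(t)|\ge\theta^r$ except with probability $r\theta$. Hoeffding's inequality gives

$$\mathbb P\bigl(\hat p_a\ne p_a(s)\bigr)\le r\theta+\exp\bigl(-N(\theta/2)^{2r}/2\bigr).$$

For a small constant $\theta$ and a large constant $N$, this is at most $\alpha\delta/2$. Hence, with probability at least $1-\alpha/2$, the vector $s$ lies in the $\Gamma$-invariant set

$$V_\chi=\{e\in\{\pm1\}^k:\ p_a(e)\ne\hat p_a\text{ for at most }\delta k\text{ indices }a\}.$$

Let $U_\chi$ be a maximal $\Gamma$-invariant subset of $k^{-1/2}V_\chi$ whose distinct elements satisfy $|\langle u,u'\rangle|\le\beta$. If $s\in V_\chi$, then $|\langle k^{-1/2}s,u\rangle|>\beta$ for some $u\in U_\chi$. Otherwise Lemma 3.4(ii) would allow us to add the orbit of $k^{-1/2}s$.

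Lemma 3.4(i), applied to the product of $s$ and $\sqrt k\,u$, now gives $\langle k^{-1/2}s,u\rangle\ge1-\beta$. Thus $\|k^{-1/2}s-u\|\le\sqrt{2\beta}<0.005$. ∎

We next realize the law (5) geometrically. Write $q_j(t)=\prod_{l=1}^{r_j}t_{i(j,l)}$ and put $M=\sum_jr_j$. Index the coordinates of $z\in\mathbb R^M$ by pairs $(j,l)$, with $l$ taken modulo $r_j$. Let $v(\zeta)=\frac12\operatorname{dist}(\zeta,2\mathbb Z)$, and define the $M\times k$ matrix $V(z)$ by

$$(V(z)t)_{j,l}=t_{i(j,l)}\,v(z_{j,l+1}).$$

For $t\in[-1,1]^k$, the map $z\mapsto V(z)t$ is $\frac12$-Lipschitz. Therefore the equation

$$x=z+V(z)t$$

has a unique solution $z=z(t,x)$, and

$$\|z(t,x)-z(t',x')\|\le2\|x-x'\|+\sqrt M\,\|t-t'\| .$$

The level sets of $z(t,x)$ are the flat leaves mentioned in the introduction. If no coordinate of $z$ is an integer, put

$$\chi_j(z)=(-1)^{r_j+1}\prod_l\operatorname{sign}v'(z_{j,l}).$$

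**Lemma 3.6** *On $[-1,1]^k\times\mathbb R^M$, define*

$$F(t,x)=\bigl(V(z)^TV(z)t,\ z-V(z)t\bigr),\qquad z=z(t,x).$$

*(i) We have $b_F\bigl((t,x),(t',x')\bigr)\ge\frac34\|z-z'\|^2$, and the left side vanishes if $z=z'$.*

*(ii) For $\gamma\in\Gamma$, the map $(t,z)\mapsto(\gamma t,z)$ preserves the measure $dt\,dx$.*

*(iii) Let $(t,x)$ be uniform on $[-1,1]^k\times[-L,L]^M$, where $L$ is a positive integer. Then $(t,\chi(z))$ has the law (5), and the fractional parts of the coordinates of $z$ are uniform.*

*Proof* Write $V=V(z)$ and $V'=V(z')$. Direct expansion gives

$$b_F=\|z-z'\|^2-\langle Vt,Vt'\rangle-\langle V't,V't'\rangle+2\langle Vt,V't'\rangle .$$

The matrix $V^TV'$ is diagonal, so $\langle Vt,V't'\rangle=\langle V't,Vt'\rangle$. Hence

$$b_F=\|z-z'\|^2-\langle(V-V')t,(V-V')t'\rangle, \tag{6}$$

which proves (i).

The matrix $\partial x/\partial z$ is block diagonal. Each block is the identity plus a weighted cyclic shift. Consequently,

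$$\det\frac{\partial x}{\partial z}=\prod_{j}\bigl(1+2^{-r_j}\chi_j(z)q_j(t)\bigr).$$

This expression is $\Gamma$-invariant in $t$, which proves (ii).

For each $t$, the map $z\mapsto x$ induces a bi-Lipschitz bijection of the torus $(\mathbb R/2\mathbb Z)^M$. Under the uniform measure on this torus, $\chi(z)$ is uniform on $\{\pm1\}^m$. The determinant is constant in $z$ on each unit cell. A change of variables gives (iii). ∎

We now introduce the data hidden in the operator. Let

$$\mathcal I=\{(\chi,u):u\in U_\chi\}.$$

This set has at most $2^{m+k}$ elements, and $\Gamma$ acts freely on it through $u$. A *table* is a map $A:\mathcal I\to\{\pm n^{-1/2}\}^n$. We call a table

- *regular* if $|\langle A(i),A(i')\rangle|\le\beta$ for all $i\ne i'$;
- *$\gamma$-odd*, for $\gamma\in\Gamma\setminus\{1\}$, if $A(\chi,\gamma u)=-A(\chi,u)$ for all $(\chi,u)\in\mathcal I$.

By Hoeffding's inequality, a uniform table fails to be regular with probability at most $2^{2(m+k)}e^{-n\beta^2/2}$. This is at most $2^{-k}$ if $n\ge C_1k$, for a suitable constant $C_1$.

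Given a large integer $p$, take $k=\lfloor p/(1+2Nr+C_1)\rfloor$ and $n=p-k-M$. Then $n\ge C_1k$.

A family of operators indexed by tables is *local* if every point has a neighbourhood on which the operator depends on at most 400 entries of the table. The positions of these entries must depend only on the point.

**Lemma 3.7** *For large $p$, there are a number $\nu>0$, with $1/\nu$ polynomially bounded, and a local family of 1-Lipschitz operators $T_A$ on $Q=[-1,1]^p$, with $\|T_A\|\le1$, such that:*

*(i) If $A$ is regular, then $T_A$ is $\nu$-strongly monotone.*

*(ii) If $A$ is $\gamma$-odd, there is a pairing $\sigma$ of a set $E\subset Q$ such that $|E|\ge(1-3\alpha)|Q|$ and $b_{T_A}(P,\sigma P)\le-\nu$ for all $P\in E$.*

*Proof* *Step 1: interpolating the table.* For $y\in\mathbb R^k$, let $\bar y$ now denote its projection onto $\mathbb B_1$. Put

$$a_\chi(y)=\sum_{u\in U_\chi}\bigl(\langle u,\bar y\rangle-0.1\bigr)_+\,A(\chi,u).$$

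Suppose that $j$ vectors $u\in U_\chi$ satisfy $\langle u,\bar y\rangle\ge0.05$. Taking the norm of their sum gives $0.05j\le\sqrt{j+\beta j^2}$, so $j\le400$. Only these vectors contribute near $y$.

Thus $a_\chi$ is locally the composition of four maps:

- the projection onto $\mathbb B_1$;
- a linear map of norm at most $\sqrt{1+400\beta}$;
- a coordinatewise 1-Lipschitz map;
- the linear map with columns $A(\chi,u)$.

The last map has norm at most $20$, and at most $\sqrt{1+400\beta}$ if $A$ is regular. Hence $a_\chi$ is bounded by $400$ and is $21$-Lipschitz. If $A$ is regular, it is $1.001$-Lipschitz.

*Step 2: the operator.* Let $L=\lceil2p/\alpha\rceil$ and $h=\alpha/(4M)$. We work on the box

$$\Omega=[-1,1]^k\times[-L,L]^M\times[-L,L]^n,$$

with points $P=(t,x,w)$. Put

$$G_\chi(P)=\bigl(B_\chi^2t,\ 0,\ w+1.9\,a_\chi(B_\chi t)\bigr).$$

Let $Z_\chi$ be the open set on which $\chi(z)$ is defined and equals $\chi$. Put

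$$\omega_\chi(z)=\min\bigl\{1,\ (h^{-1}\operatorname{dist}(z,\mathbb R^M\setminus Z_\chi)-1)_+\bigr\}.$$

These functions are $h^{-1}$-Lipschitz, and their supports are at positive distance from one another. Let $\Lambda$ be a polynomial bound for all $\|G_\chi\|$ on $\Omega$, and set $\tau=h^2/(100k\Lambda^2)$. Define

$$W_A(P)=(F(t,x),0)+\tau\sum_\chi\omega_\chi(z(t,x))^2\,G_\chi(P).$$

This family is local. Its sup norms and Lipschitz constants on $\Omega$ are polynomially bounded, uniformly in $A$.

*Step 3: regular tables.* Write $y=B_\chi t$, and let $\Delta$ denote differences between two points. Then

$$b_{G_\chi}=\|\Delta y\|^2+\|\Delta w\|^2+1.9\,\langle\Delta a_\chi,\Delta w\rangle. \tag{7}$$

If $A$ is regular, Step 1 gives

$$b_{G_\chi}\ge\frac{\|\Delta y\|^2+\|\Delta w\|^2}{25}\ge\frac{\|\Delta t\|^2+\|\Delta w\|^2}{25k}.$$

At most two indices $\chi$ contribute to $b_{W_A}(P,P')$. Apply Lemma 2.5 to each of them with the vector $(\Delta t,0,\Delta w)$. By Lemma 3.6(i),

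$$b_{W_A}\ge\bigl(\tfrac34-50\tau k\Lambda^2h^{-2}\bigr)\|\Delta z\|^2\ge0 .$$

*Step 4: odd tables.* Let $E_0\subset[-1,1]^k\times\mathbb R^{M+n}$ consist of the points for which, with $\chi=\chi(z)$,

$$\omega_\chi(z)=1\quad\text{and}\quad\|B_\chi t-u\|\le0.01\ \text{ for some }u\in U_\chi .$$

The vector $u$ is unique. In the coordinates $(t,z,w)$, define

$$\sigma(t,z,w)=(\gamma t,\ z,\ w+2A(\chi,u)).$$

This is a pairing of $E_0$, by oddness and Lemma 3.6(ii).

At a point of $E_0$, only $u$ contributes to $a_\chi(y)$. Hence

$$a_\chi(y)=\theta A(\chi,u),\qquad a_\chi(\gamma y)=-\theta A(\chi,u),\qquad\theta\ge0.89 .$$

Also $\|y-\gamma y\|\le\sqrt{2+2\beta}+0.02\le1.44$. The points $P$ and $\sigma P$ have the same $z$, so $F$ contributes nothing. If both lie in $\Omega$, then (7) gives

$$b_{W_A}(P,\sigma P)\le\tau\,(1.44^2+4-1.9\cdot4\cdot0.89)<-\tau/2 .$$

By Lemmas 3.5 and 3.6(iii), the set $E_0$ occupies at least a fraction $1-\alpha-4hM=1-2\alpha$ of $\Omega$. The pairing moves each coordinate of $x$ and $w$ by at most $2$. Discarding the points whose partners leave $\Omega$ therefore loses a fraction at most $2p/L\le\alpha$.

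*Step 5: normalization.* Let $\mathsf L$ be the positive diagonal matrix with $\mathsf LQ=\Omega$. Consider

$$P\mapsto\mathsf L\,W_A(\mathsf LP)+\frac{\tau}{16p}\,P\qquad(P\in Q).$$

For regular $A$, this operator is $\tau/(16p)$-strongly monotone. Since $(\operatorname{diam}Q)^2=4p$, its value of $b$ on the rescaled pairs from Step 4 is at most $-\tau/4$. Divide it by a common polynomial bound for the sup norms and Lipschitz constants. ∎

**Theorem 3.8** *There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, and let $D$ satisfy (A1). Then there are two finitely supported distributions $\mathsf P_0,\mathsf P_1$ on 1-Lipschitz operators $\mathbb R^d\to\mathbb R^d$ such that:*

*(i) Every operator in the support of $\mathsf P_0$ is $d^{-C}$-strongly monotone on $\mathbb R^d$.*

*(ii) For every $S$ in the support of $\mathsf P_1$, there is a pairing $\sigma$ of a set $E\subset D$ with $|E|\ge0.99|D|$ and*

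$$\langle S(u),\sigma u-u\rangle>d^{-C}\|\sigma u-u\|\qquad(u\in E).$$

*Consequently, no quasimonotone operator on $D$ is within $d^{-C}$ of $S$ on a set of measure $0.51|D|$.*

*(iii) For every test with at most $2^{cd}$ queries, the acceptance probabilities under $\mathsf P_0$ and $\mathsf P_1$ differ by at most $2^{-cd}$. This remains true if each query returns the germ of $S$ at the queried point.*

*Proof* Apply Lemma 3.7 with $p=d-1$.

*Step 1: extension to $\mathbb R^p$.* Tile $\mathbb R^p$ by the cubes $o+Q$, where $o\in2\mathbb Z^p$. Let $h=\alpha/p$. Let $\vartheta:\mathbb R\to\mathbb R$ be continuous, with $\vartheta(0)=0$, slope $1$ within distance $h$ of the odd integers, and slope $0$ elsewhere. Put $\Theta(P)=(\vartheta(P_i))_i$. Then

$$b_\Theta(P,P')\ge\|\Theta(P)-\Theta(P')\|^2 .$$

Let $\mu=\nu/(8p)$. On the tile $o+Q$, define

$$\omega(P)=\Bigl(1-\frac2h\|\Theta(P)-\Theta(o)\|\Bigr)_+$$

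and

$$\hat T_A(P)=\omega(P)^2\,T_A(P-o)+\frac{4}{\nu h^2}\,\Theta(P)+\mu P .$$

The function $\omega$ vanishes near the boundary of each tile. Thus $(\hat T_A)$ is a local family with polynomially bounded Lipschitz constants.

If $A$ is regular, Lemma 2.5 shows that $\hat T_A$ is $\mu$-strongly monotone on each tile. Splitting a segment among the tiles gives the same property on $\mathbb R^p$.

If $A$ is $\gamma$-odd, keep in each tile those pairs of Lemma 3.7 that lie in $o+(1-h)Q$. They cover a fraction at least $1-5\alpha$ of the tile. On this inner cube, $\omega=1$ and $\Theta$ is constant. Hence

$$b_{\hat T_A}(P,\sigma P)\le-\nu+4p\mu=-\nu/2 .$$

*Step 2: one more coordinate.* For a large number $K$, define on $\mathbb R^d$

$$\hat S_A(P,\xi)=(\hat T_A(P),\ \mu\xi+K).$$

This operator is $\mu$-strongly monotone when $A$ is regular.

Let $\ell=2d^{3/2}/\alpha$. A cube of the tiling $2\mathbb Z^d+[-1,1]^d$ that meets $(1-\alpha/d)\ell D$ lies in $\ell D$. Hence the cubes contained in $\ell D$ cover a fraction at least $1-\alpha$ of it.

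Let $A$ be $\gamma$-odd. In each of these cubes, for $P$ belonging to one of the retained pairs, put

$$g(P)=\tfrac12\langle\hat T_A(P)+\hat T_A(\sigma P),\,\sigma P-P\rangle,\qquad\hat\sigma(P,\xi)=\bigl(\sigma P,\ \xi-g(P)/K\bigr).$$

Since $g(\sigma P)=-g(P)$, the map $\hat\sigma$ is a volume-preserving involution. Moreover,

$$\langle\hat S_A(P,\xi),\,\hat\sigma(P,\xi)-(P,\xi)\rangle=-\tfrac12\,b_{\hat T_A}(P,\sigma P)-\frac{\mu\xi\,g(P)}{K}.$$

Choose $K$, independently of $A$, so large that on all these cubes the right side is at least $\nu/8$ and $|g|/K\le\alpha$. A value polynomial in $d$ and $R$ suffices. Keep only the pairs that stay in one cube. They cover a fraction at least $1-7\alpha>0.99$ of $\ell D$.

Let $L_0$ be a common polynomial Lipschitz bound for the operators $\hat S_A$, and put

$$S_A(u)=\frac{\hat S_A(\ell u)}{\ell L_0}.$$

These operators are 1-Lipschitz. Those with regular tables are $(\mu/L_0)$-strongly monotone. For odd tables, the rescaled pairs satisfy

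$$\|\sigma u-u\|\le1,\qquad\langle S_A(u),\sigma u-u\rangle\ge\frac{\nu}{8\ell^2L_0}.$$

Let $\mathsf P_0$ be the law of $S_A$ for a uniform regular table. For $\mathsf P_1$, choose $\gamma$ uniformly in $\Gamma\setminus\{1\}$ and then choose a uniform $\gamma$-odd table. For a sufficiently large constant $C$, statement (i) and the inequality in (ii) hold.

If $T$ is within $d^{-C}$ of $S$ at both $u$ and $\sigma u$, then

$$\langle T(u),\sigma u-u\rangle>0\qquad\text{and}\qquad\langle T(\sigma u),u-\sigma u\rangle>0 .$$

This is impossible for a quasimonotone $T$. Hence a set on which $\|T-S\|\le d^{-C}$ has measure at most $|D|-|E|/2<0.51|D|$. This completes (ii).

*Step 3: indistinguishability.* We use the classical argument for Simon's problem [20]. Fix the random choices of a test with $q$ queries. By locality, it can be simulated by reading at most $400q$ distinct entries of the table.

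Fix a possible transcript of these reads. Since $\Gamma$ acts freely, at most $(400q)^2$ elements $\gamma$ map one index in the transcript to another. For every other $\gamma\ne1$, the transcript has the same probability under a uniform $\gamma$-odd table as under a uniform table.

Averaging over $\gamma$ shows that the two transcript laws have total variation distance at most $(400q)^2/(\#\Gamma-1)$. Conditioning the uniform table on regularity adds at most $2^{-k}$. Since $\#\Gamma\ge2^{c_0k}$ and $k$ is proportional to $d$, statement (iii) follows for a small constant $c$. ∎

**Corollary 3.9** *Assume (A1), $d\ge d_0$ and $0<\varepsilon\le d^{-C}$. Let $\mathcal C$ be any class of quasimonotone operators on $D$ that contains all strongly monotone ones. Then*

$$2^{cd}\le\operatorname{comp}(\mathcal C,\varepsilon)\le(5R/\varepsilon)^d .$$

*For the class $\mathcal M$ of monotone operators,*

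$$2^{cd}\le\operatorname{comp}(\mathcal M,\varepsilon)\le2^{d/2}(10dR/\varepsilon)^{25}.$$

*In particular, $\operatorname{comp}(\mathcal M,\varepsilon)=2^{\Theta(d)}$ if also $R/\varepsilon\le2^d$.*

*Proof* Enlarge $d_0$ so that $2^{-cd_0}<1/3$ and $d_0^{-C}<0.49$. The lower bound then follows from Theorem 3.8. The second upper bound is Theorem 3.3.

For the first upper bound, evaluate $S$ on an $\varepsilon/2$-net of $D$ with at most $(5R/\varepsilon)^d$ points. Accept exactly when some 1-Lipschitz member of $\mathcal C$ has the same values there. Any such member is within $\varepsilon$ of $S$ on all of $D$. ∎

**Remark 3.10** The lower bound also applies to fixed point problems. Let $\mu=d^{-C}$. Under $\mathsf P_0$, the map $\mathrm{id}-\mu S$ is a contraction with constant $\sqrt{1-\mu^2}$. Under $\mathsf P_1$, no nonexpansive map $T$ is within $\mu^2$ of $\mathrm{id}-\mu S$ on 51% of $D$, because $(\mathrm{id}-T)/\mu$ is monotone.

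**Remark 3.11** The constants have not been optimized, and the value of $c$ given by the proof is very small. We do not determine the best base of the exponential for general tests. For pseudomonotonicity, with $\varepsilon\le d^{-C}$ and $R/\varepsilon$ polynomial in $d$, the complexity lies between $2^{cd}$ and $2^{O(d\log d)}$. We do not know whether the logarithm can be removed.

## 4 Illustrations

Both examples are exact calculations.

**Example 4.1** In [16, Example 4.2], the feasible set is $D=[1,5]^4$ and

$$S_i(u)=u_1+u_2+u_3+u_4-4\prod_{j\ne i}u_j .$$

Take $u=(2,1,1,1)$ and $y=(3,1.1,1.1,1.1)$. Then

$$S(u)=(1,-3,-3,-3),\qquad S(y)=(0.976,-8.22,-8.22,-8.22),$$

so that

$$\langle S(u),y-u\rangle=0.1>0,\qquad\langle S(y),y-u\rangle=-1.49<0 .$$

Thus $S$ is neither quasimonotone nor pseudomonotone on $D$. Also $S(1,1,1,1)=0$, so $(5,5,5,5)$ is not the only solution of (VIP).

**Example 4.2** We show that the factor $2^{-d/2}$ in Theorem 3.3(i) cannot be replaced by $a^{-d}$ with $a<\sqrt2$, whatever fixed power of $\kappa$ is used.

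Let $d$ be large and odd. Let $D=[-1,1]\times\mathbb B_{\sqrt2}\subset\mathbb R\times\mathbb R^{d-1}$, which satisfies (A1) with $R=\sqrt3$. Let $J$ be a skew-symmetric orthogonal matrix, and put $\theta^2=1-1/d$. Define $z=z(t,x)$ by $x=z+\theta tJz$. Then $\|x\|^2=(1+\theta^2t^2)\|z\|^2$.

Let $g(t)$ be the point of $[-2,2]$ nearest to $d\cdot t$. Let $\zeta$ be a $d$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\mathbb B_1$ and to $0$ outside $\mathbb B_{1+1/d}$. Put

$$S(t,x)=\Bigl(\theta^2t\|z\|^2+d^{-3}\bigl(t-\zeta(z)g(t)\bigr),\ \ z-\theta tJz\Bigr).$$

Its Lipschitz constant on $D$ is at most an absolute constant $L_0$. The calculation leading to (6) gives

$$b_S=(1-\theta^2tt')\|\Delta z\|^2+d^{-3}\,\Delta t\,\Delta(t-\zeta g).$$

Let $W=\{|t|\le2/d,\ \|z\|\le1+1/d\}$. Near each point outside $W$, either $g$ is constant or $\zeta=0$. There,

$$b_S\ge d^{-3}\bigl(d\|\Delta z\|-|\Delta t|\bigr)^2\ge0 .$$

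Hence $\lambda_S=0$ almost everywhere outside $W$. Since $|W|=O(2^{-d/2})|D|$,

$$\int_D\lambda_S=O(2^{-d/2})\,|D| .$$

On the other hand, $(t,z)\mapsto(-t,z)$ is a pairing of the set $\{|t|\ge1-1/d,\ \|z\|\le1\}$. This set occupies a fraction at least

$$\frac1d\Bigl(1-\frac{3}{2d}\Bigr)^{d/2}\ge\frac1{4d}$$

of $D$. On each pair,

$$b_S=4d^{-3}|t|\,(|t|-2)\le-3d^{-3}.$$

For large $d$, a monotone operator therefore cannot be within $d^{-4}$ of $S/L_0$ at both points of a pair. Consequently $S/L_0$ is not $d^{-4}$-close to the monotone operators.
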